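\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\X}{{\cal X}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TREE}{\mathrm{TREE}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{The approximability of explainable clustering with extra leaves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well a $k$-clustering can be explained by an axis-aligned decision tree with $k^{1+1/t}$ leaves. For every $t$ between $2$ and $\Theta(\log k/\log\log k)$, we prove that the price of explainability is $\Theta(t^2)$ for $k$-means and $\Theta(t\log t)$ for $k$-medians, and we give a randomized polynomial time algorithm that attains these bounds. For every fixed $t$, we also prove that improving on them by more than an absolute constant is NP-hard, even when the comparison is made against the optimal \emph{explainable} clustering with only $k$ leaves. In particular, $k^{1+\epsilon}$ leaves allow a constant approximation, while $k^{1+o(1)}$ leaves do not unless $P=NP$.
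\end{abstract}

\section{Introduction}

A clustering is easier to understand when the group of each point follows from a few tests on individual features. Dasgupta et al.\ \cite{DFMR} formalized this by asking for a partition given by the $k$ leaves of an axis-aligned decision tree. The requirement is expensive. In the worst case, it multiplies the optimal $k$-medians cost by $\Theta(\log k)$ and the optimal $k$-means cost by $\Omega(k)$.

Two ways around this loss have been proposed. The first is to let the tree have more than $k$ leaves \cite{FMR,MS22}. The second is to compete with the best explainable clustering, so that an algorithm only needs to find a good explanation when one exists. Laber \cite{Laber} proved that the latter problem is APX-hard and identified as a major open question whether this weaker benchmark permits better guarantees.

Here we allow both relaxations at once. We determine, up to constant factors, what is gained by extra leaves, and we show that the weaker benchmark brings no further gain.

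\subsection{Problem definition}

Let $\X$ be a finite multiset of points in $\mathbb{R}^d$. We write $\delta(x,y)=\|x-y\|_p^p$, where $p=1$ for $k$-medians and $p=2$ for $k$-means, and $\delta(x,C)=\min_{c\in C}\delta(x,c)$. In both cases,
\begin{equation}\label{eq:triangle}
\delta(x,z)\le 2\delta(x,y)+2\delta(y,z).
\end{equation}
The optimal unrestricted cost is $\OPT_k(\X)=\min_{|C|\le k}\sum_{x\in\X}\delta(x,C)$.

Each internal node of a \emph{decision tree} has a cut, which tests whether a given coordinate is at most a given threshold. Each leaf $\ell$ has a representative $\mu_\ell\in\mathbb{R}^d$. A point $x$ that reaches $\ell$ pays $\delta(x,\mu_\ell)$, and the cost of the tree is the total paid by $\X$. We use $\TREE_L(\X)$ for the minimum cost of a tree with at most $L$ leaves. Thus, $\TREE_k(\X)\ge\OPT_k(\X)$ is the cost of an optimal explainable $k$-clustering.

The \emph{price of explainability with $L$ leaves} is the supremum of the ratio $\TREE_L(\X)/\OPT_k(\X)$. An \emph{$A$-approximation with $L$ leaves} is an algorithm that, given $\X$ and $k$, returns a tree with at most $L$ leaves and cost at most $A\cdot\TREE_k(\X)$.

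Throughout, $\log$ has base $2$, $k\ge3$, and
\[
R=\frac Lk,\qquad t=\frac{\log k}{\log R},\qquad f_1(t)=t\log t,\qquad f_2(t)=t^2 .
\]
Hence $L=k^{1+1/t}$. We use $C_0$ for a sufficiently large absolute constant and say that $L$ is \emph{admissible} if $k(\log k)^{C_0}\le L\le k^{3/2}$. All constants hidden in asymptotic notation are absolute.

\subsection{Our contributions}

In Section \ref{sec:hard}, we first show that the price of explainability is $\Omega(f_p(t))$ for every admissible $L$ (Theorem \ref{thm:price}). We then prove that, for an absolute constant $c>0$ and every fixed $t$, no polynomial time $c f_p(t)$-approximation with $k^{1+1/t}$ leaves exists unless $P=NP$. Under the Exponential Time Hypothesis (ETH), this extends to all budgets down to $k\,2^{C_0(\log\log k)^2}$ (Theorem \ref{thm:hard}). To our knowledge, these are the first hardness results for explainable clustering that allow extra leaves.

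In Section \ref{sec:alg}, we give a randomized polynomial time algorithm that turns any $k$ centers into a tree with at most $L$ leaves and loses a factor of $O(f_p(t))$, for every admissible $L$ (Theorem \ref{thm:alg}). The algorithm does not look at the data. Its leaves are labeled by the given centers, so the tree still describes at most $k$ groups.

Together, these theorems show that the price of explainability and the best efficient approximation factor are both
\[
\Theta(t^2)\ \text{ for $k$-means}\qquad\text{and}\qquad\Theta(t\log t)\ \text{ for $k$-medians},
\]
in the ranges just stated. For $k$-medians, Theorem \ref{thm:price} also shows that the known $O(\log k)$ bound on the price is tight whenever $k\le L\le k(\log k)^{C_0}$. So the price for $k$-medians is now determined for all $k\le L\le k^{3/2}$, and it is $O(1)$ beyond that.

\subsection{Related work}

For trees with $k$ leaves, the bounds of \cite{DFMR} were improved in \cite{LM,MS21,EMN,GJPS,CH}. Gupta et al.\ \cite{GPSY} proved that the price is $(1+o(1))\ln k$ for $k$-medians and $O(k\log\log k)$ for $k$-means. For the latter, an $\Omega(k)$ lower bound is given in \cite{EMN,GJPS}.

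Extra leaves were proposed and evaluated experimentally by Frost et al.\ \cite{FMR}. The work closest to ours is that of Makarychev and Shan \cite{MS22}. For $\epsilon\in(0,1)$, they obtain a price of $O(\epsilon^{-1}\log^2k\log\log k)$ for $k$-means with $(1+\epsilon)k$ leaves, and they show that this is almost optimal. Our algorithm borrows their ideas of cutting at a random distance from a median and of sending the centers close to a cut to both children. It also uses weights that decrease with each disagreement, as in searching with lies \cite{RMKWS}, and a tournament in the style of Le Cam and Birg\'e \cite{Birge}. The new ingredients are a sampling rate that depends on how unbalanced a cut is, and the use of the medians on a root-to-leaf path as a short list of candidates.

Regarding complexity, the problems with $k$ leaves are NP-hard \cite{BFGLPS}, APX-hard \cite{Laber}, and NP-hard to approximate within $(1/2-o(1))\ln k$ \cite{GPSY}. As in \cite{Laber}, we reduce from vertex cover in bounded degree graphs. Vertex cover has also been used to show that decision trees are hard to learn \cite{KST}. Instances formed by perturbing random centers are standard in lower bounds for the price of explainability \cite{DFMR,MS21,MS22}.

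\section{Hardness of $k$-means and $k$-medians with extra leaves}\label{sec:hard}

\subsection{Background}

The following fact is a consequence of the PCP theorem \cite{ALMSS} and of the reductions in \cite{AK}.

\begin{fact}\label{fact:vc}
There is a rational $\epsilon\in(0,1)$ for which the following problem is NP-hard. Given an integer $\kappa$ and a graph $G=(V,E)$ with $n$ vertices, all of degree $1$, $2$ or $3$, decide whether (i) $G$ has a vertex cover of size $\kappa$ or (ii) all its vertex covers have size at least $(1+4\epsilon)\kappa$.
\end{fact}

We may assume that $\kappa\ge|E|/3\ge n/6$ and $(1+4\epsilon)\kappa\le n$, since the answer is immediate otherwise. We also need a standard application of the method of conditional expectations.

\begin{fact}\label{fact:derand}
Let $Y$ and $\Omega$ be finite sets. Given $N$ pairs $(I,g)$, with $I\subseteq Y$ and $g:\Omega\to[0,1]$, one can find in time polynomial in $N$, $|Y|$ and $|\Omega|$ a map $c:Y\to\Omega$ such that every pair satisfies
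\[
\sum_{y\in I}g(c(y))\le 2|I|\,\Ex g+\ln(2N),
\]
where $\Ex g$ is the average of $g$ over $\Omega$.
\end{fact}
\begin{proof}
Choose the values $c(y)$ one at a time, and consider the sum over all pairs of $\exp\big(\sum(g(c(y))-2\Ex g)\big)$, where the inner sum runs over the $y\in I$ already treated. Initially it equals $N$. Since $e^g\le1+2g$, a uniformly random choice does not increase it in expectation, so some choice does not increase it. Finite precision suffices to keep it below $2N$.
\end{proof}

\subsection{Noisy words}\label{sec:words}

Both of our lower bounds use the construction below. Fix constants $\alpha\in(0,1/2]$ and $\beta\ge1$. Let $c_0\in(0,1)$ be sufficiently small in terms of $\alpha$ and $\beta$, and let $t_0$ be sufficiently large in terms of all three. We assume that $t\ge t_0$ and $R\ge\log^4k$. Then $t\log t\le\log k$, so $k$ is large as well.

Let $d=\lceil64\ln k\rceil$. We define a set $\Omega\subset\mathbb{R}^d$ of \emph{words}, and a random \emph{noisy copy} of each word.
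\begin{itemize}
\item For $p=1$, let $q=\lfloor c_0t\log t\rfloor$, $\Omega=\{0,1\}^d$ and $\Delta=d$. The noise flips each coordinate independently with probability $1/q$.
\item For $p=2$, let $q=\lfloor c_0t\rfloor$, $\Omega=\{1,\ldots,q\}^d$ and $\Delta=q^2d$. The noise adds $1$ to each coordinate independently with probability $1/2$.
\end{itemize}
In both cases $q\le c_0\log k$, $q^p\le t^2$ and $q^p=\Omega(c_0^2f_p(t))$. A noisy copy $x$ of a word $c$ satisfies $\Ex\,\delta(x,c)\le\Delta/q^p$, and $\delta(x,c')\le\Delta$ for every word $c'$.

Two words $c$ and $z$ are \emph{near} if $\delta(c,z)<\Delta/128$. For an axis-aligned box $Q$, let $\phi(c,Q)$ be the probability that a noisy copy of $c$ lies in $Q$. Let $\vol(Q)$ be the average of $\phi(c,Q)$ over $c\in\Omega$. Note that $\vol$ is a product probability measure and that the atoms of its marginals have mass at least $1/(2q)$. Thus, if a cut splits $Q$, each part has volume either $0$ or at least $\vol(Q)/(2q)$.

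The next lemma implies that a small box receives most of its points from words that send only a small fraction of their noisy copies to it.

\begin{lemma}\label{lem:words}
Let $c$ be a uniformly random word.
\begin{itemize}
\item[(a)] For each $z\in\Omega$, the probability that $c$ is near $z$ is at most $k^{-2}$.
\item[(b)] If $1\le R'\le R^{2\beta}$ and $\vol(Q)\le k^{-\alpha}$, then
\[
\Ex\big[\phi(c,Q)\,\one\{\phi(c,Q)>1/R'\}\big]\le\vol(Q)/100 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) Each coordinate independently satisfies $|c_i-z_i|^p\ge\Delta/(16d)$ with probability at least $1/4$. By Hoeffding's inequality, at least $d/8$ coordinates do so, except with probability $e^{-d/32}\le k^{-2}$.

(b) Let $s=1/\ln q$ if $p=1$, and $s=1$ if $p=2$. We claim that
\begin{equation}\label{eq:moment}
\Ex\,\phi(c,Q)^{1+s}\le\vol(Q)^{1+1/(2q)} .
\end{equation}
Both sides are products over the coordinates, so it suffices to treat one coordinate and an interval of volume $v\in(0,1)$. If $p=1$, then $v=1/2$ and $q^{-s}=1/e$. The left side is at most
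\[
\frac12\Big(1-\frac1q+\frac1{eq}\Big)\le\frac12\,2^{-1/(2q)} .
\]
If $p=2$, then $\phi=1/2$ for at least one of the $q$ values of the coordinate. The left side is thus at most $v-1/(4q)$, whereas $v-v^{1+1/(2q)}\le v\ln(1/v)/(2q)\le1/(4q)$. This proves (\ref{eq:moment}).

It follows that the expectation in (b), divided by $\vol(Q)$, is at most
\[
(R')^s\,k^{-\alpha/(2q)}\le k^{2\beta s/t-\alpha/(2q)} .
\]
We have $s/t\le3c_0/q$, where for $p=1$ we use $q\ge\sqrt t$. For small $c_0$, the last expression is therefore at most $k^{-\alpha/(4q)}\le2^{-\alpha/(4c_0)}\le1/100$.
\end{proof}

We now assign words to a set of labels so that these estimates hold within prescribed subsets of labels.

\begin{lemma}\label{lem:code}
Let $Y$ be a set of at most $k$ labels, let ${\cal I}$ be a family of at most $k^2$ subsets of $Y$, each of size at least $k^{2\alpha}$, and let $1\le R'\le R^{2\beta}$. In time $k^{O(\log t)}$ one can find a map $c:Y\to\Omega$ with the following properties. First, every word is near $c(y)$ for at most $\log^3k$ labels $y$. Second, for every $I\in{\cal I}$ and every box $Q$ with $\vol(Q)\ge k^{-\alpha}/(2q)$, a uniformly random $y\in I$ satisfies:
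\begin{itemize}
\item[(a)] $\Ex\,\phi(c(y),Q)\le3\vol(Q)$;
\item[(b)] $\Ex[\phi(c(y),Q)\,\one\{\phi(c(y),Q)>1/R'\}]\le\vol(Q)/30$, if $\vol(Q)\le k^{-\alpha}$;
\item[(c)] $\Pr[c(y)\text{ is near }z]\le\vol(Q)/30$, for every $z\in\Omega$.
\end{itemize}
\end{lemma}
\begin{proof}
Only $(q+2)^{2d}$ boxes need to be distinguished. Apply Fact \ref{fact:derand} to all pairs formed by a set in ${\cal I}\cup\{Y\}$ and one of the functions averaged in (a), (b) and (c). There are $N=k^{O(\log t)}$ pairs, so $\ln(2N)=O(\log k\log\log k)$. The first property follows from Lemma \ref{lem:words}(a) with $I=Y$. The others follow from Lemma \ref{lem:words}, because both $\ln(2N)/|I|$ and $k^{-2}$ are at most $k^{-\alpha}/(200q)\le\vol(Q)/100$.
\end{proof}

We describe our instances by a random data point; $\X$ is the multiset of the equally likely outcomes of the experiment. The point has a uniformly random label $y\in Y$, and its first $d$ coordinates, called \emph{visible}, form a noisy copy of $c(y)$. Generating the noise takes at most $q^d=k^{O(\log t)}$ outcomes.

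Fix a tree with at most $L$ leaves. For each leaf $\ell$, let $z_\ell$ be a word closest to the visible part of $\mu_\ell$. A point with label $y$ that reaches $\ell$ is \emph{well served} if $c(y)$ is near $z_\ell$. It is \emph{heavy} if $\Pr[\ell\mid y]>1/R'$, where $\Pr[\ell\mid y]$ is the fraction of the points with label $y$ that reach $\ell$.

\begin{lemma}\label{lem:cost}
Suppose that $10L\log^3k\le|Y|R'$, and that a random point is both heavy and well served with probability at most $2/5$. Then the tree has cost at least $|\X|\Delta/4096$.
\end{lemma}
\begin{proof}
Each leaf serves at most $\log^3k$ labels well. So a point is well served and not heavy with probability at most $L\log^3k/(|Y|R')\le1/10$, and at least half of the points are not well served.

Consider only the visible coordinates. By (\ref{eq:triangle}) and the choice of $z_\ell$, we have $\delta(c(y),z_\ell)\le4\delta(c(y),\mu_\ell)$. Hence $\Ex\,\delta(c(y),\mu_\ell)\ge\Delta/1024$. Using (\ref{eq:triangle}) again, $\Ex\,\delta(x,\mu_\ell)\ge\Delta/2048-\Delta/q^p\ge\Delta/4096$.
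\end{proof}

\subsection{A lower bound on the price of explainability}

\begin{thm}\label{thm:price}
For every admissible $L$, the price of explainability with $L$ leaves is $\Omega(t\log t)$ for $k$-medians and $\Omega(t^2)$ for $k$-means.
\end{thm}
\begin{proof}
Take $\alpha=1/2$ and $\beta=1$. If $t<t_0$, let $\X$ be the standard basis of $\mathbb{R}^{2L}$. A group of $j$ points costs at least $j-1$, so
\begin{equation}\label{eq:simplex}
\TREE_L(\X)\ge L\qquad\text{and}\qquad\OPT_k(\X)\le\TREE_k(\X)\le2L .
\end{equation}

If $t\ge t_0$, apply Lemma \ref{lem:code} with $Y=[k]$, ${\cal I}=\{Y\}$ and $R'=R^2$, and use only the visible coordinates. Then $\OPT_k(\X)\le|\X|\Delta/q^p$.

Given a tree with at most $L$ leaves, stop each point at the first node that is a leaf or whose box has volume at most $k^{-\alpha}$. The boxes of the stopping nodes partition $\mathbb{R}^d$. Let $Q$ be one that contains a data point, so that $\vol(Q)\ge k^{-\alpha}/(2q)$. A heavy point in $Q$ has $\phi(c(y),Q)>1/R'$. Thus, the probability of being heavy, well served and in $Q$ is at most $\vol(Q)/30$. This follows from Lemma \ref{lem:code}(b) if $\vol(Q)\le k^{-\alpha}$, and from Lemma \ref{lem:code}(c) if the node is a leaf. Adding over $Q$ and applying Lemma \ref{lem:cost}, we obtain a ratio of at least $q^p/4096$.
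\end{proof}

\subsection{Hardness of approximation}

We add coordinates of negligible scale, one for each vertex of a graph. Reading the coordinates of a vertex cover reveals the label of a point. However, the point also carries random decoys, and every decoy that the tree runs into scatters its cluster over many more leaves. In this way, a constant gap in the size of the cover becomes a polynomial gap in the number of leaves.

Let $\epsilon$ be as in Fact \ref{fact:vc}. We use Section \ref{sec:words} with
\[
\gamma=\epsilon/3,\qquad\alpha=\gamma/16,\qquad\beta=\lceil3600/\epsilon^2\rceil .
\]

\begin{prop}\label{prop:red}
Let $(G,\kappa)$ be an instance of the problem in Fact \ref{fact:vc}, and suppose that $k$ and $L$ satisfy
\begin{equation}\label{eq:cond}
t\ge t_0,\qquad n\ge(\log k)^{24/\epsilon},\qquad R\ge n^{\log t}.
\end{equation}
In time $k^{O(\log t)}$ one can build $\X$ such that $\TREE_k(\X)\le4|\X|\Delta/q^p$ in case (i), and $\TREE_L(\X)\ge|\X|\Delta/4096$ in case (ii).
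\end{prop}

\paragraph{Parameters.} Let $B$ be the least integer with $n^B\ge R^\beta$. By (\ref{eq:cond}),
\[
\beta\log t\le B\le2\beta\log k,\qquad n^B\le R^{2\beta}\le k^{1/6},\qquad2B\le n^{\epsilon/12}.
\]
Set $b=\kappa B/n\ge B/6$ and
\[
j_0=\lfloor(1+\epsilon)b\rfloor,\quad j_1=\lceil(1+2\epsilon)b\rceil,\quad R'=(n/B)^{j_1},\quad h=\lfloor\gamma B/2\rfloor .
\]
Note that $j_0\le j_1\le B$, $R'\le R^{2\beta}$ and $h\ge\gamma B/4$. Finally, let
\[
M=\big\lfloor(k\,n^{-j_0})^{1/B}/|E|\big\rfloor\qquad\text{and}\qquad Y=(E\times[M])^B .
\]
Then
\begin{equation}\label{eq:sizeY}
2^{-B}k\,n^{-j_0}\le|Y|\le k\,n^{-j_0}.
\end{equation}
Moreover, $M^B\ge k\,n^{-3B}\ge\sqrt k$, and hence $M^h\ge k^{2\alpha}$.

\paragraph{The instance.} A label consists of $B$ \emph{items} $(e_j,s_j)$, each formed by an edge and a \emph{secret}. A \emph{slice} is a subset of $Y$ obtained by fixing all the edges and some of the secrets, leaving at least $h$ secrets free. There are at most $2^B|Y|\le k^2$ slices, each of size at least $k^{2\alpha}$. Let $c$ be the map given by Lemma \ref{lem:code} for the family of slices.

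To generate a point, draw independently a uniform label $y$, the noise, and $B$ uniform vertices $u_1,\ldots,u_B$, called \emph{decoys}. The visible coordinates form a noisy copy of $c(y)$. In addition, there is a \emph{hidden} coordinate for each $v\in V$, whose value is:
\begin{itemize}
\item $1/n$, if $v$ is a decoy;
\item otherwise, a number in $(0,1/n)$ that encodes $(j,e_j,s_j)$, if $j$ is the first index with $v\in e_j$;
\item $0$, if neither case applies.
\end{itemize}
The instance has $k^{O(\log t)}$ points. A point is \emph{clean} if the sets $e_1,\ldots,e_B$, $\{u_1\},\ldots,\{u_B\}$ are pairwise disjoint. Any two of these sets meet with probability at most $10/n$. So a point fails to be clean with probability at most $20B^2/n\le t^{-2}$.

\begin{lemma}\label{lem:yes}
In case (i), $\TREE_k(\X)\le4|\X|\Delta/q^p$.
\end{lemma}
\begin{proof}
Let $S$ be a cover of size $\kappa$. Call a point \emph{typical} if it is clean and at most $j_0$ of its decoys lie in $S$. By the Chernoff bound, a point is not typical with probability at most $t^{-2}+e^{-\epsilon^2b/3}\le2/q^p$.

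Consider the restriction of a typical point to the hidden coordinates in $S$. Since $S$ is a cover and the point is clean, the restriction displays all the items, so it determines the label. Conversely, it is determined by the label and by the set of decoys in $S$. Thus, there are at most $|Y|n^{j_0}\le k$ distinct restrictions, and they can be separated by a tree with one leaf for each of them.

Give each leaf the representative $(c(y),0)$, where $y$ is its label. The hidden coordinates cost at most $1\le\Delta/q^p$ per point. In the visible coordinates, the typical points contribute at most $\Delta/q^p$ to the average cost, and the others contribute at most $2\Delta/q^p$.
\end{proof}

For case (ii), we first analyze a search game. The edges $e_j$ and the decoys $u_j$ are independent and uniform. A player inspects distinct vertices one by one, adaptively. When it inspects $v$, it learns which decoys equal $v$, and it learns the index and the edge of every item whose edge contains $v$. An item is \emph{untouched} by a set of vertices if its edge has no endpoint in the set.

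\begin{lemma}\label{lem:game}
In case (ii), let $A^*$ consist of the first $\kappa'=\lfloor(1+3\epsilon)\kappa\rfloor$ inspected vertices. With probability at least $0.98$, the set $A^*$ contains at least $j_1$ decoys, counted with multiplicity, and leaves more than $h$ items untouched.
\end{lemma}
\begin{proof}
Given the history, the decoys not yet found are independent and uniform among the uninspected vertices. Likewise, the edges of the untouched items are independent and uniform among the uncovered edges.

Therefore, the number of decoys in $A^*$ is binomial with parameters $B$ and $\kappa'/n$. Its mean exceeds $(1+2\epsilon)b$ by at least $\epsilon b-B/n\ge\epsilon B/12$. By Chebyshev's inequality, it is smaller than $j_1$ with probability at most $36/(\epsilon^2B)\le0.01$.

After $i\le\kappa'$ steps, let $N_i$ be the number of untouched items and let $g_i$ be the fraction of the edges of $G$ that are uncovered. Adding one endpoint of each uncovered edge yields a cover, so $g_i\ge\epsilon\kappa/|E|\ge\gamma$. The history before step $i$ determines $g_i$, and given this history $N_i$ is binomial with parameters $N_{i-1}$ and $g_i/g_{i-1}$. Thus, $N_i/g_i$ is a martingale that starts at $B$, and its $i$th increment has conditional variance
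\[
\frac{N_{i-1}}{g_{i-1}}\Big(\frac1{g_i}-\frac1{g_{i-1}}\Big)\le\frac B\gamma\Big(\frac1{g_i}-\frac1{g_{i-1}}\Big).
\]
These bounds add up to at most $B/\gamma^2$. Hence $N_{\kappa'}/g_{\kappa'}>B/2$, except with probability $4/(\gamma^2B)\le0.01$. This inequality gives $N_{\kappa'}>\gamma B/2\ge h$.
\end{proof}

\begin{lemma}\label{lem:no}
In case (ii), $\TREE_L(\X)\ge|\X|\Delta/4096$.
\end{lemma}
\begin{proof}
We verify the hypotheses of Lemma \ref{lem:cost}. By (\ref{eq:sizeY}) and $j_1-j_0\ge\epsilon B/6$,
\[
\frac{L}{|Y|R'}\le R\,(2B)^Bn^{-\epsilon B/6}\le R\,n^{-\epsilon B/12}\le R^{1-\epsilon\beta/12}\le\frac1R\le\frac1{10\log^3k}.
\]
Fix a tree with at most $L$ leaves. Since a point is clean with probability at least $1-t^{-2}$, it suffices to prove that the event
\[
{\cal E}=\{\text{the point is clean, heavy and well served}\}
\]
has probability at most $1/10$. We may assume that all cuts on hidden coordinates have thresholds in $[0,1/n)$, as the others do not split any points.

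\medskip\noindent\emph{Stopping nodes.} For a node $\nu$, let $Q_\nu$ be the box defined by the visible cuts above $\nu$, and let $A_\nu$ be the set of vertices whose coordinates are tested above $\nu$. Stop a clean point at the first node $\nu$ for which one of the following holds:
\begin{enumerate}
\item $\vol(Q_\nu)\le k^{-\alpha}$;
\item $\nu$ is a leaf;
\item at most $h$ items are untouched by $A_\nu$.
\end{enumerate}
The set of stopping nodes depends only on the edges $e=(e_1,\ldots,e_B)$. A \emph{record} is a triple $r=(e,u,\nu)$, where $(e,u)$ is a clean choice of edges and decoys and $\nu$ is a stopping node for $e$ with $\vol(Q_\nu)>0$. Its \emph{type} is the first of the three conditions that holds. Every clean point has exactly one record.

The parent of $\nu$, if there is one, satisfies none of the conditions. Therefore $\vol(Q_\nu)\ge k^{-\alpha}/(2q)$. Also, the set $J$ of items untouched by $A_\nu$ has size at least $h$, because a vertex touches at most one item of a clean point.

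Let $H_r$ be the event that the edges and decoys are $(e,u)$ and that the point passes all the hidden tests on the path to $\nu$. The point has record $r$ exactly when $H_r$ holds and its visible part lies in $Q_\nu$. The event $H_r$ does not depend on the noise or on the secrets of the items in $J$. So, conditioned on $H_r$ and on the other secrets, the label is uniform in a slice, and Lemma \ref{lem:code} applies.

\medskip\noindent\emph{An ideal experiment.} Let $P(r)=\Pr[H_r]\vol(Q_\nu)$. This is the probability of record $r$ in the ideal experiment in which $c(y)$ is replaced by an independent uniform word. In particular, $\sum_rP(r)\le1$. We compare the real probabilities with $P(r)$ in three cases.

\medskip\noindent
Case 1) $r$ has type 1. A heavy point with record $r$ has $\phi(c(y),Q_\nu)>1/R'$. By Lemma \ref{lem:code}(b), $\Pr[{\cal E}\text{ and record }r]\le P(r)/30$.

\medskip\noindent
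Case 2) $r$ has type 2. The same bound follows from Lemma \ref{lem:code}(c) with $z=z_\nu$.

\medskip\noindent
Case 3) $r$ has type 3. By Lemma \ref{lem:code}(a), record $r$ has probability at most $3P(r)$.

Suppose that $A_\nu$ contains $j\ge j_1$ decoys, and consider a point with record $r$ and label $y$. At each of these $j$ vertices the path takes the branch of the large values. None of them lies on an edge of $y$. Hence any point with label $y$ that reaches $\nu$ must have a decoy at each of them. This has probability at most $(B/n)^j\le1/R'$, so our point is not heavy.

It remains to consider the records of type 3 in which $A_\nu$ contains fewer than $j_1$ decoys. In the ideal experiment, condition on the secrets and on the visible coordinates, which are independent of the edges and decoys. The tree then defines a player of the search game: it inspects the vertices in the order in which they are first tested, and after reaching a leaf it inspects the remaining ones in a fixed order. Both $A_\nu$ and $A^*$ are prefixes of this sequence. If the event of Lemma \ref{lem:game} holds and the record has type 3, then $A_\nu\supseteq A^*$, so $A_\nu$ contains at least $j_1$ decoys. Thus, the values $P(r)$ of the remaining records add up to at most $0.02$.

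\medskip
Altogether, $\Pr[{\cal E}]\le1/30+3\cdot0.02<1/10$.
\end{proof}

Lemmas \ref{lem:yes} and \ref{lem:no} prove Proposition \ref{prop:red}.

\begin{thm}\label{thm:hard}
There is an absolute constant $c>0$ such that the following holds for both $k$-medians ($p=1$) and $k$-means ($p=2$).
\begin{itemize}
\item[(a)] For every fixed integer $t\ge2$, there is no polynomial time $c f_p(t)$-approximation with $k^{1+1/t}$ leaves, unless $P=NP$.
\item[(b)] Let $L(k)$ be computable in time polynomial in $k$, and suppose that $k\,2^{C_0(\log\log k)^2}\le L(k)\le k^{3/2}$ for all large $k$. There is no polynomial time $c f_p(t)$-approximation with $L(k)$ leaves, unless ETH fails.
\end{itemize}
\end{thm}
\begin{proof}
Choose $c$ so that $cf_p(t)<1/2$ for $t<t_0$, and $cf_p(t)<q^p/2^{14}$ for $t\ge t_0$. When $t<t_0$, the guarantee is impossible by (\ref{eq:simplex}). When $t\ge t_0$, the cost of the returned tree distinguishes the two cases of Proposition \ref{prop:red}. It remains to choose $k$ for a graph with a large number $n$ of vertices.

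For (a), take $R=n^{\lceil\log t\rceil}$ and $k=R^t$. Then (\ref{eq:cond}) holds and the reduction runs in polynomial time.

For (b), ETH and Fact \ref{fact:vc} give a constant $\zeta>0$ such that the gap problem cannot be solved in time $2^{O(n^\zeta)}$. Let $\xi=\min\{\zeta/2,\epsilon/24\}$ and $k=2^{\lfloor n^\xi\rfloor}$. Then $n\ge(\log k)^{24/\epsilon}$ and $n^{\log t}\le2^{(2/\xi)(\log\log k)^2}\le R$. The reduction followed by the algorithm takes time $k^{O(\log t)}=2^{O(n^\xi\log n)}$, which is a contradiction.
\end{proof}

Repeated points are not essential for these results. Replace each point by $2L$ copies and give every copy a private coordinate with a tiny value. A tree with $L$ leaves tests fewer than $L$ private coordinates, so at least half of the copies of each point are routed as if these coordinates were zero. The gaps change only by a constant factor.

\section{A polynomial time algorithm with the optimal trade-off}\label{sec:alg}

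Let $C\subset\mathbb{R}^d$ be a set of $k$ centers. We first build a tree in which every leaf has a list of $O(\log k)$ candidate representatives, and then we choose among the candidates. As usual for random threshold algorithms, we assume exact real arithmetic and sampling. A fixed point lies on a random threshold of Section \ref{sec:lists} with probability zero, so we ignore such ties.

\subsection{A tree with short lists}\label{sec:lists}

The procedure {\tt ShortLists} has a parameter $0<\rho\le1/50$. At each node, every center $c$ has a weight $w(c)$ that is either $0$ or at least $1$. In the latter case, $c$ is \emph{alive}. An alive center need not lie in the box of the node.

The nodes are grouped in \emph{rounds}. When a node starts a round, we set $W$ to its total weight and $m$ to a coordinate-wise weighted median of its centers. We call $m$ the \emph{anchor} of the round. Both $W$ and $m$ stay fixed during the round, while the weights can only decrease.

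A \emph{direction} is a pair $(i,\sigma)\in[d]\times\{-1,1\}$. For a given direction, let $r(z)=\sigma(z_i-m_i)$, and for $\theta>0$ let
\[
F(\theta)=\frac1W\sum_{c:\,r(c)>\theta}w(c)\qquad\text{and}\qquad a(\theta)=\ln\frac1{F(\theta/p)} .
\]
By the choice of $m$, we have $F\le1/2$. So $a$ is non-decreasing and takes values in $[\ln2,\infty]$. The cut $(i,\sigma,\theta)$ sends a point $z$ to the \emph{outer} child if $r(z)>\theta$, and to the \emph{inner} child otherwise. We draw the cut with density
\begin{equation}\label{eq:density}
\frac1Z\cdot\frac{\theta^{p-1}}{a(\theta)},
\end{equation}
where $1/\infty=0$ and $Z$ normalizes over all directions and all $\theta>0$. The \emph{penalty} of a center $c$ for this cut is
\begin{equation}\label{eq:penalty}
\pi(c)=a(\theta)\log\frac2\rho\ \ \text{ if }p=1,\qquad
\pi(c)=a(\theta)\,\frac{|r(c)-\theta|}{\rho\,\theta}\ \ \text{ if }p=2 .
\end{equation}

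\begin{algorithm}[H]
\caption{{\tt ShortLists}($C$: set of $k$ centers; $\rho$: real)}
\begin{algorithmic}
\small
\STATE Create a root, give weight $k^\rho$ to every center and start a round.
\WHILE{some leaf has an alive center different from its anchor}
\STATE 1. Split this leaf by a cut drawn according to (\ref{eq:density}).
\STATE 2. Give each center $c$ weight $w(c)$ in the child on its side of the cut, and weight $w(c)e^{-\pi(c)}$ in the other child. Replace the weights below $1$ by $0$.
\STATE 3. The inner child continues the round. The outer child starts a new round, provided that it has an alive center.
\ENDWHILE
\STATE The list of a leaf is the set of anchors on its path from the root.
\end{algorithmic}
\end{algorithm}

We begin with a single cut. Let $U=WF(\theta)$ be the weight on its outer side, and let $D=\sum_cw(c)e^{-\pi(c)}$ be the weight that is duplicated. The outer child has weight at most $U+D$, and the inner child loses at least $U-D$.

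\begin{lemma}\label{lem:weight}
At every node that is split, $\Ex U\ge1/4$ and $\Ex D\le25\rho\,\Ex U$. Moreover, the outer child always has weight at most $We^{-a(\theta)/3}$.
\end{lemma}
\begin{proof}
If $p=1$, then $U\ge1$ and $D\le WF(\theta)^{\log(2/\rho)}\le\rho U$. The outer child has weight at most $(1+\rho)U\le\frac32We^{-a}$.

If $p=2$, the centers with $r(c)>\theta/2$ have total weight $We^{-a}$, and the others have penalty at least $a/(2\rho)\ge2a$. So the outer child again has weight at most $\frac32We^{-a}$. In both cases this is at most $We^{-a/3}$, because $a\ge\ln2$.

It remains to prove the first two claims for $p=2$, and we may condition on the direction. Let $r^*>0$ be the largest $r(c)$ of an alive center. The density is supported on $(0,2r^*)$. Since $1/a$ is non-increasing, $\theta<r^*$ with probability at least $1/4$, and in this case $U\ge1$.

For $r>0$, let $N(r)=\int_0^r\theta/a(\theta)\,d\theta\ge r^2/(2a(r))$. Up to normalization, $\Ex U$ equals
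\[
\int_0^\infty WF(\theta)\frac\theta{a(\theta)}\,d\theta=\sum_{c:\,r(c)>0}w(c)N(r(c)).
\]
We divide the corresponding integral of $D$ in three parts, according to the position $r=r(c)$ of an alive center.

\medskip\noindent
Case 1) $\theta<r$. Here $e^{-\pi(c)}\le2^{-(r-\theta)/(\rho r)}$, which increases with $\theta$, while $1/a$ does not. By Chebyshev's integral inequality for the measure $\theta\,d\theta$, the contribution of $c$ per unit of weight is at most
\[
N(r)\cdot\frac2{r^2}\int_0^r\theta\,2^{-(r-\theta)/(\rho r)}d\theta\le\frac{2\rho}{\ln2}N(r)\le3\rho N(r).
\]

\noindent
Case 2) $r\le\theta<2r$. The contribution of $c$ per unit of weight is at most
\[
\frac{2r}{a(r)}\int_r^\infty2^{-(\theta-r)/(2\rho r)}d\theta=\frac{4\rho r^2}{a(r)\ln2}\le12\rho N(r).
\]

\noindent
Case 3) $r\le\theta/2$. Together, these centers add at most $WF(\theta/2)^{1/(2\rho)}\le2\rho WF(\theta/2)$ to $D$. Substituting $\theta=2s$ and using $a(2s)\ge a(s)$, their contribution is at most $8\rho\int_0^\infty WF(s)\,s/a(s)\,ds$.

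\medskip
Adding the three parts gives $\Ex D\le23\rho\,\Ex U$.
\end{proof}

The next lemma compares the penalty that a center suffers on the path of a point with the progress made by that point. Let $K=\log(2/\rho)$ if $p=1$, and $K=1/(2\rho)$ if $p=2$.

\begin{lemma}\label{lem:progress}
At every node that is split, for every alive center $c$ and every $x\in\mathbb{R}^d$,
\begin{align*}
\Ex\big[\pi(c)\,\one\{\text{the cut separates $x$ from $c$}\}\big]&\le K\,\delta(x,c)/Z,\\
\Ex\big[a(\theta)\,\one\{\text{$x$ is on the outer side}\}\big]&\ge\big(\delta(c,m)/4-\delta(x,c)\big)/Z .
\end{align*}
\end{lemma}
\begin{proof}
In both expectations, $a(\theta)$ cancels with the denominator of (\ref{eq:density}).

A cut on coordinate $i$ separates $x$ from $c$ when $s=m_i+\sigma\theta$ lies between $x_i$ and $c_i$. Over this interval, we integrate at most $\log(2/\rho)/Z$ if $p=1$, and at most $|c_i-s|/(\rho Z)$ if $p=2$. The result is at most $K|x_i-c_i|^p/Z$, and we add over $i$.

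For the second inequality, consider each $i$ with $c_i\ne m_i$ and the direction in which $r(c)>0$. Let $v=\max\{0,\min\{r(x),r(c)\}\}$. For $\theta<v$, the point $x$ is on the outer side, and $a(\theta)$ is finite because $c$ is alive. So this direction contributes at least $v^p/(pZ)$. Since $|c_i-m_i|\le v+|x_i-c_i|$, we have $v^p/p\ge|c_i-m_i|^p/4-|x_i-c_i|^p$.
\end{proof}

\begin{prop}\label{prop:lists}
For $k\ge2$ centers, {\tt ShortLists} builds a tree with at most $41k^{1+500\rho}\log k$ leaves in expectation. Every list has at most $5\log k$ points. For every $x\in\mathbb{R}^d$, the list $S(x)$ of the leaf reached by $x$ satisfies
\[
\Ex\,\delta(x,S(x))\le(10+25K/\rho)\,\delta(x,C)=O(f_p(1/\rho))\,\delta(x,C).
\]
\end{prop}
\begin{proof}
Let $W_0=k^{1+\rho}$ be the weight of the root. By Lemma \ref{lem:weight}, a new round starts with at most $2^{-1/3}$ times the initial weight of the previous one, and with weight at least $1$. So a path meets at most $1+3\log W_0\le5\log k$ rounds. This bounds the size of the lists.

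\medskip\noindent\emph{Number of leaves.} In a round with initial weight $W$, each cut reduces the weight of the inner path by at least $(1-25\rho)\Ex U$ in expectation. Hence the expected sum of $U$ over the round is at most $W/(1-25\rho)\le2W$. By Lemma \ref{lem:weight}, the round makes at most $8W$ cuts in expectation, and the expected total weight of its outer children is at most
\[
\frac{1+25\rho}{1-25\rho}\,W\le(1+100\rho)W .
\]
Adding over the generations of rounds, the expected number of cuts is at most $5\log k\cdot8W_0(1+100\rho)^{3\log W_0}\le40k^{1+500\rho}\log k$.

\medskip\noindent\emph{Cost.} Let $c$ be the center closest to $x$, and let $\delta_0=\delta(x,c)$. The sums below run over the internal nodes $\nu$ on the path of $x$ at which $c$ is alive. Let $m_\nu$ be the anchor of $\nu$, and let $\pi_\nu$ and $a_\nu$ be the two random variables averaged in Lemma \ref{lem:progress}. Put $g_\nu=\max\{0,\delta(c,m_\nu)/4-\delta_0\}$. This value is determined before the cut of $\nu$ is drawn, so Lemma \ref{lem:progress} gives
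\begin{equation}\label{eq:charge}
\Ex\sum_\nu g_\nu\pi_\nu\le K\delta_0\;\Ex\sum_\nu a_\nu .
\end{equation}

If $x$ moves from a round of initial weight $W$ to one of initial weight $W'$, then $a_\nu\le3\ln(W/W')$ by Lemma \ref{lem:weight}. If it moves to an outer child with no alive center, its path ends, and $a_\nu\le\ln W$ because the positive values of $F$ are at least $1/W$. Therefore
\begin{equation}\label{eq:total}
\sum_\nu a_\nu\le3\ln W_0 .
\end{equation}

We claim that
\begin{equation}\label{eq:list}
\delta(x,S(x))\le10\delta_0+\frac8{\rho\ln k}\sum_\nu g_\nu\pi_\nu .
\end{equation}
If $c$ is alive at the leaf of $x$, then it equals the last anchor and $\delta(x,S(x))\le\delta_0$. Otherwise, its weight fell from $k^\rho$ to below $1$, which means that $\sum_\nu\pi_\nu>\rho\ln k$. Every anchor $m_\nu$ belongs to $S(x)$, so (\ref{eq:triangle}) yields
\[
\delta(x,S(x))\le2\delta_0+2\delta(c,m_\nu)\le10\delta_0+8g_\nu
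\]
for every $\nu$. Averaging these inequalities with weights $\pi_\nu$ proves (\ref{eq:list}).

By (\ref{eq:charge}), (\ref{eq:total}) and (\ref{eq:list}), the expected cost is at most $(10+24K(1+\rho)/\rho)\,\delta_0$.
\end{proof}

\subsection{From lists to representatives}

Once a list is very short, we can afford to compare all its pairs.

\begin{lemma}\label{lem:tournament}
For a set $S$ of $s$ points, one can draw a tree with at most $2^{s^3}$ leaves and with representatives in $S$, in which every $x\in\mathbb{R}^d$ pays at most $98\,\delta(x,S)$ in expectation.
\end{lemma}
\begin{proof}
For each pair $\{c,c'\}\subseteq S$, draw $2s-1$ independent cuts. Each of them uses coordinate $i$ with probability $|c_i-c_i'|^p/\delta(c,c')$, and has threshold $(c_i+c'_i)/2$. The tree applies all these cuts, at most $s^3$ in total, to every point. At a leaf, we say that $c'$ \emph{beats} $c$ if the leaf is on the side of $c'$ for the majority of the cuts of this pair. Let $\mathrm{rad}(c)$ be the largest $\delta(c,c')$ such that $c'$ beats $c$, or $0$ if there is no such $c'$. The representative $\mu$ of the leaf is a point of $S$ that minimizes $\mathrm{rad}$.

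Let $c\in S$ be closest to $x$, and let $\delta_0=\delta(x,c)$. If $\mu\ne c$, one of them beats the other, so $\delta(c,\mu)\le\mathrm{rad}(c)$. A cut places $x$ on the side of $c'$ only if $|x_i-c_i|\ge|c_i-c'_i|/2$, which has probability at most $4\delta_0/\delta(c,c')$. Thus, $c'$ beats $c$ with probability at most $(16\delta_0/\delta(c,c'))^s$. Adding over the $c'$ with $\delta(c,c')>32\delta_0$, we get
\[
\Ex\,\mathrm{rad}(c)\le32\delta_0+s\cdot16\delta_0\cdot2^{-(s-1)}\le48\delta_0 .
\]
The lemma follows from (\ref{eq:triangle}).
\end{proof}

\begin{thm}\label{thm:alg}
There is a randomized algorithm that, given a set $C$ of $k$ centers and an admissible $L$, builds in expected polynomial time a tree with at most $L$ leaves and with representatives in $C$, in which every $x\in\mathbb{R}^d$ pays $O(f_p(t))\,\delta(x,C)$ in expectation.
\end{thm}
\begin{proof}
Run {\tt ShortLists} on $C$ with $\rho=1/(1000t)$, so that $k^{500\rho}=\sqrt R$. At each leaf, run it on the list of that leaf with $\rho=1/50$, and repeat this once more at each new leaf. Lists with one point are left as they are. The lists now have size $O(\log\log\log k)$. At each leaf, apply Lemma \ref{lem:tournament} to its list. The expected number of leaves is at most
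\[
41k\sqrt R\log k\cdot O(\log k)^{12}\cdot O(\log\log k)^{12}\cdot2^{O(\log\log\log k)^3}\le L/2,
\]
because $R\ge(\log k)^{C_0}$.

The stages use independent randomness, and their guarantees hold for every point of $\mathbb{R}^d$. So the first stage multiplies the expected cost of $x$ by $O(f_p(t))$, and each of the other three multiplies it by a constant. Next, replace every representative $\mu$ by the center closest to it. By (\ref{eq:triangle}), the point $x$ then pays at most $6\delta(x,\mu)+4\delta(x,C)$.

Finally, restart the construction whenever it exceeds $L$ leaves. An attempt succeeds with probability at least $1/2$, so the expected cost of each point at most doubles. An attempt takes polynomial time, since in each direction the density (\ref{eq:density}) is piecewise linear with at most $k$ pieces.
\end{proof}

Taking optimal centers in Theorem \ref{thm:alg} shows that Theorem \ref{thm:price} is tight. Taking the centers of a constant factor approximation for the unrestricted problem \cite{CGTS,ANSW} gives a tree of expected cost $O(f_p(t))\,\OPT_k(\X)\le O(f_p(t))\,\TREE_k(\X)$, which matches Theorem \ref{thm:hard}. By the same reduction, a randomized algorithm cannot beat the bound of Theorem \ref{thm:hard}(a) by a factor of $2$ in expectation unless $NP=RP$.

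\section{Conclusions}

With $k^{1+1/t}$ leaves, the loss due to explainability is $\Theta(t^2)$ for $k$-means and $\Theta(t\log t)$ for $k$-medians. Under standard complexity assumptions, efficient algorithms must incur this loss even on data that have a much cheaper explanation with $k$ leaves. For trees with extra leaves, this answers the question of \cite{Laber} in the negative.

Our bounds are not tight in two ranges close to $L=k$. For $2k\le L\le k(\log k)^{C_0}$, Theorem \ref{thm:price} and the algorithm of \cite{MS22} determine the price for $k$-means only up to a factor of $O((\log\log k)^3)$. For $2k\le L\le k\,2^{C_0(\log\log k)^2}$, Theorem \ref{thm:hard} gives hardness factors of $\Omega(\log k/\log\log k)$ for $k$-medians and $\Omega(\log^2k/(\log\log k)^4)$ for $k$-means, which are within powers of $\log\log k$ of the upper bounds. It would also be interesting to replace ETH by $P\ne NP$ when $t$ grows with $k$.

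\end{document}
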